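# A Converse Threshold-Tail Bound for Direct Training of SNNs with Surrogate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct training of spiking neural networks (SNNs) runs hard spikes forward and a surrogate derivative backward. A recent convergence bound of Wei et al. charges this mismatch to a threshold-tail functional, a soft count of the membrane potentials near the firing threshold. At fixed parameters, narrowing the surrogate makes this count small. We ask whether it can stay small during training. For a normalized layer of leaky integrate-and-fire neurons with a trainable gain, we prove a non-asymptotic converse. Sustaining excess risk $\epsilon$ on a smooth regression task requires a tail of order at least $\sqrt{\log(1/\epsilon)}$ per time step with the Gaussian surrogate, and $\log(1/\epsilon)$ with the Sigmoid surrogate. The constants are independent of the number of neurons, the horizon, the surrogate width, and the way the other parameters are trained. Both orders are optimal in this generality, while the heavy-tailed ATan surrogate admits no such bound. We also prove a tight, dimension-free bound for unnormalized layers and a bound for spiking outputs at any depth.

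## 1 Introduction

Spiking neurons communicate through a hard threshold, which makes SNNs cheap to run and difficult to differentiate. Direct training substitutes a bump $g_\delta$ of width $\delta$ for the derivative of the threshold. Surrogate gradients (SG) insert this bump deterministically [2], and local zeroth-order (LocalZO) methods insert an unbiased estimate of it [3].

Wei, Man, Shi and Gu [1] analyze both methods through one statistic. Let $u_i$ be the signed distance of node $i$ from threshold, and let $\Psi$ be the two-sided tail of the surrogate. Their threshold-tail functional is
$$\mathcal T_\delta(W)=\mathbb E\sum_i\Psi(|u_i|/\delta).$$
Write $\bar{\mathcal T}_K$ for its average over $K$ iterations. Under regularity and Polyak–Łojasiewicz assumptions, they bound the discrete loss, relative to a reference point, by $O(K^{-1/2})+C_1\bar{\mathcal T}_K+C_2\bar{\mathcal T}_K^{1/2}$ plus a smoothing residual. The bound is informative when the tail is small, but the tail is itself produced by the algorithm. This leads to our question: **can direct training keep its own threshold tail small?**

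Two observations suggest that it cannot. First, consider one neuron with square loss, hard spike $h$ and smoothed spike $h_\delta$. For $u\ne0$, the direct-training gradient differs from the smoothed gradient by
$$(h(u)-h_\delta(u))\,g_\delta(u)\nabla u=-\tfrac18\nabla\big[\Psi(|u|/\delta)^2\big].$$
Descending along this bias increases the tail. Second, multiplying all currents and thresholds by a positive number changes no spike, so the discrete loss offers no resistance to a drift of this scale.

In a layer, the forces on different neurons can cancel, and the target can push in the opposite direction. We show that these effects cannot overcome the drift when both the risk and the tail are small. Our contributions are:

- We prove a lower bound on the excess risk that decreases with $\bar{\mathcal T}_K$, for SG and LocalZO (Theorem 1). The tail must diverge as the excess risk tends to zero.
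- We show that the resulting rates are optimal and that a light-tailed surrogate is needed (Theorem 2).
- We prove tail lower bounds independent of $\delta$ for unnormalized hidden layers and for spiking outputs of deep networks (Theorems 3 and 4).

## 2 Related Work

**Theory of surrogate and straight-through training.** The closest work is [1], which bounds errors by the tail and measures the tail experimentally, without analyzing its evolution. Gygax and Zenke [4] show that surrogate gradients need not be gradients of any loss. Yin et al. [5] prove convergence for a one-filter binary network with a binary teacher. Their formulas contain a radial force, and their theorem assumes that the weight norm stays away from zero. Shekhovtsov and Yanush [6] note that rescaling the surrogate changes the estimator, and identify the bias caused by the diagonal of a quadratic loss. The preprint [7] bounds from above the cost of quantization in wide networks.

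**Attraction to thresholds.** Latent weights in quantization-aware training oscillate around rounding boundaries [8]. Wenshøj et al. [9] derive this attraction in a one-weight model, and the identity in Section 1 is its analogue for a spike. Our results concern membrane potentials of arbitrarily many interacting neurons. We know of no earlier inequality that forces their near-threshold mass to grow with accuracy.

**Analytical tools.** We use a nonlocal localization formula of the kind in [10], and the cutoff functions of Ehrenpreis [11, Section 1.4]. Testing against nonnegative polynomials that vanish at prescribed places is the classical method for limiting the accuracy of quadrature [12]. Theorem 4 adapts the norm calculation for the perceptron [13].

## 3 Preliminaries

### 3.1 A Spiking Layer with a Trainable Gain

Let $h(u)=\mathbf 1\{u>0\}$. A layer of $N$ hard-reset leaky integrate-and-fire (LIF) neurons starts from rest and receives $x[1],\dots,x[T]\in\mathbb R^d$:
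$$
\begin{aligned}
H_i[t]&=\beta V_i[t-1]+w_i\cdot x[t]+b_i+\textstyle\sum_jJ_{ij}S_j[t-1],& u_i[t]&=\gamma\,(H_i[t]-V_{\rm th}),\\
S_i[t]&=h(u_i[t]),& V_i[t]&=H_i[t](1-S_i[t]).
\end{aligned}\tag{1}
$$
The rows are normalized, $\|w_i\|=1$, and the scale is carried by one gain $\gamma$. This is weight normalization [14] with a shared gain. For $\gamma>0$, it is the usual LIF layer with weights, biases and threshold multiplied by $\gamma$. The output is the vector $f[t]=a_0+\sum_ia_iS_i[t]$.

### 3.2 Surrogate Derivatives

Let $g$ be the density of $\tilde z=\sqrt A\,Z_0$, where $Z_0$ is standard normal and $A>0$ is independent of it. Define
$$g_\delta(u)=\delta^{-1}g(u/\delta),\qquad \Psi(s)=\mathbb P(|\tilde z|\ge s),\qquad \Theta(s)=\mathbb E\big[Ae^{-As^2/2}\big].$$
The function $\Theta$ is positive and decreasing on $[0,\infty)$, and $\Theta(s)\le s^{-2}$.

For the Gaussian surrogate, $A=1$ and $\Theta(s)=e^{-s^2/2}$. The Sigmoid surrogate is also such a mixture [15]. Taking $A=2\sum_{j\ge1}E_j/j^2$ with independent unit exponentials $E_j$ gives $\mathbb Ee^{-As^2/2}=\pi s/\sinh(\pi s)$, the logistic characteristic function. In this case $\Theta(s)\asymp e^{-\pi s}$.

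## 4 Problem Setup

### 4.1 Discrete Objective and Update Rule

Let $W$ collect all parameters. We use the population square loss
$$F(W)=\frac1{2T}\sum_{t=1}^T\mathbb E\|f[t]-y[t]\|^2 .$$
Let $F^\star$ be the loss of the Bayes predictor $\mathbb E[y[t]\mid x[1],\dots,x[t]]$. The functional $\mathcal T_\delta$ sums over all $NT$ nodes.

When differentiating with respect to $\gamma$, we treat earlier spikes as constants, so the reset and the recurrent spikes are detached. For $T=1$ this is no restriction. The mean direct-training derivative is then
$$\mu(W)=\frac1T\sum_t\mathbb E\Big[(f[t]-y[t])\cdot\sum_ia_i\,g_\delta(u_i[t])\,(H_i[t]-V_{\rm th})\Big].$$
Let $\mathcal F_k$ contain the randomness before iteration $k$. Starting from a fixed $\gamma_0$, the gain follows
$$\gamma_{k+1}=\gamma_k-\eta\hat g_k,\qquad \mathbb E[\hat g_k\mid\mathcal F_k]=\mu(W_k).\tag{2}$$
This covers the exact mean update, SG on fresh mini-batches, and normalized LocalZO, whose local factors have mean $g_\delta$ [1, Lemma 1]. **All other parameters may follow any adapted rule** that preserves $\|w_i\|=1$.

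As in [1], let $R$ be an independent uniform index in $\{0,\dots,K-1\}$, and set $\bar{\mathcal T}_K=\mathbb E\,\mathcal T_\delta(W_R)$.

### 4.2 Assumptions

Given $t$ and a history $x[1],\dots,x[t-1]$, let $p$ be the conditional density of $x[t]$. Let $\bar y(x)$ be the conditional mean of $y[t]$ given this history and $x[t]=x$. The first two assumptions hold for every $t$ and almost every history, with fixed $\kappa,\lambda>0$.

**Assumption 1 (Smooth data).** *The density $p$ is positive and $C^1$, with $\|\nabla\log p\|\le\kappa$. The function $\bar y$ is $C^2$, and its second partial derivatives have norm at most $\kappa$. Also, $\mathbb E\|y[t]\|^2<\infty$.*

**Assumption 2 (Nonconstant target).** *There are an axis-parallel cube $Q$ of side $\lambda$ and unit vectors $e,v$, possibly depending on the history, such that $p\ge\lambda$ and $\partial_e(v\cdot\bar y)\ge\lambda$ on $Q$.*

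**Assumption 3 (Light-tailed surrogate).** *$\mathbb Ee^{sA}<\infty$ for some $s>0$.*

**Assumption 4 (Moments).** *$\mathbb E[\gamma_k^2\hat g_k^2+\hat g_k^4]\le\sigma^2$ for all $k$.*

The density condition holds for any input corrupted by independent logistic noise. For $T=1$, Assumption 2 says only that $\bar y$ is not constant. The Gaussian and Sigmoid surrogates satisfy Assumption 3. For SG, Assumption 4 holds if the data have eighth moments and the parameters other than $\gamma$ stay bounded. No bound on $\gamma$ is needed, since $ug_\delta(u)$ is bounded.

## 5 Main Theorem

### 5.1 Non-asymptotic Converse for the Discrete Objective

**Theorem 1 (Small risk requires a large tail).** *Under Assumptions 1–4, there are $c,C>0$, depending only on $d,\kappa,\lambda$ and $g$, such that for all $N,T,K\ge1$, $\delta>0$ and $0<\eta\le1$,*
$$
\sqrt{\mathbb EF(W_R)-F^\star}\ \ge\
\underbrace{c\,\Theta\!\Big(C\Big(1+\frac{\bar{\mathcal T}_K}{T}\Big)\Big)}_{\mathcal E_{\rm tail}}
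-\underbrace{\frac{C\gamma_0^4}{\delta^2\eta K}}_{\mathcal E_{\rm init}}
-\underbrace{\frac{C\eta\sigma^2}{\delta^2}}_{\mathcal E_{\rm var}} .\tag{3}
$$

The term $\mathcal E_{\rm init}$ accounts for the time needed to forget the initial gain, and $\mathcal E_{\rm var}$ for step-size effects. Both are $O(K^{-1/2})$ when $\eta=K^{-1/2}$. If the excess risk then has limit superior at most $\epsilon<1$, we obtain, with new constants,
$$
\liminf_{K\to\infty}\frac{\bar{\mathcal T}_K}{T}\ \ge\
\begin{cases}c\sqrt{\log(1/\epsilon)}-C&\text{(Gaussian)},\\ c\log(1/\epsilon)-C&\text{(Sigmoid)}.\end{cases}\tag{4}
$$
The width $\delta$ does not appear in (4). A narrower surrogate only delays the conclusion. In this setting, a guarantee of the form in [1] cannot certify near-Bayes risk by way of a vanishing tail.

The obstruction is caused by training the gain. Under Assumption 1, every one-dimensional marginal of $p$ has a $\kappa$-Lipschitz logarithm and is therefore bounded by $\kappa/2$. Hence
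$$\mathcal T_\delta(W)\le NT\kappa\,\mathbb E|\tilde z|\,\delta/|\gamma|.$$
With $\gamma$ frozen, the tail tends to zero with $\delta$, uniformly in all other parameters.

### 5.2 Proof Sketch

First, we write the force on the gain as a positive Fourier energy of the residual, up to an error that vanishes with the risk. Second, we show that a layer with $n$ threshold hyperplanes crossing $Q$ leaves a constant amount of gradient energy at frequencies $O(n)$, however its readouts cancel. Third, a small tail means that the surrogate is narrow enough to detect those frequencies. The gain therefore shrinks whenever risk and tail are both small. It cannot shrink forever, which gives (3).

## 6 Framework for Bounding the Threshold Tail from Below

In this section and Appendices A–C, positive constants depend only on $d,\kappa,\lambda,g$, and $c,C$ may change between lines. Fourier transforms are unitary.

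### 6.1 Reduction to One Time Step

Fix $W$, a time $t$ and a history, and put $\tau=\delta/|\gamma|$. The reset and the recurrent input are now constants. Thus $u_i[t]/\delta=\ell_i(x[t])/\tau$, where $\ell_i$ is affine with unit gradient. Write $f=a_0+\sum_ia_ih(\ell_i)$, $r=f-\bar y$ and $\tilde r=\sqrt p\,r$, and define
$$\varepsilon^2=\int p\|r\|^2,\qquad \mathsf t=\sum_i\int p\,\Psi(|u_i|/\delta),\qquad \mathsf v=\int p\;r\cdot\sum_ia_iu_ig_\delta(u_i).$$
Averaging over $t$ and the history gives, by the tower property,
$$\mathbb E\varepsilon^2=2(F(W)-F^\star),\qquad \mathbb E\mathsf t=\mathcal T_\delta(W)/T,\qquad \mathbb E\mathsf v=\gamma\mu(W).\tag{5}$$
A positive $\mathsf v$ pushes $|\gamma|$ down. If $\gamma=0$, we set $\tau=\infty$; then $f$ is constant and there are no threshold hyperplanes.

### 6.2 The Force on the Gain

**Proposition 1.** *There is $\tau_0\in(0,1/2]$ such that, for $\tau\le2\tau_0$,*
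$$\frac{\mathsf v}{\tau^2}\ \ge\ \int|\xi|^2\,\Theta(\tau|\xi|)\,\|\widehat{\tilde r}(\xi)\|^2\,d\xi-C(\varepsilon+\varepsilon^2).$$

The proof is in Appendix A. The error does not depend on the size of the readouts.

### 6.3 Energy That the Layer Cannot Cancel

Let $n$ be the larger of $2$ and the number of neurons whose hyperplane $\{\ell_i=0\}$ meets $Q$.

**Proposition 2.** *There is a constant $B$ such that*
$$\varepsilon^2+\int_{|\xi|\le Bn}|\xi|^2\|\widehat{\tilde r}(\xi)\|^2\,d\xi\ \ge\ c .$$

The hyperplanes may be nearly coincident, and the readouts may be arbitrarily large with either sign. Appendix B gives the proof.

### 6.4 Balancing Risk, Tail and Force

**Proposition 3.** *For suitable $c,C$, the quantity*
$$\mathsf b=c\,\Theta(C(1+\mathsf t))-C(\varepsilon+\varepsilon^2)$$
*satisfies $\mathsf b\le\mathsf v/\tau^2$ when $\tau\le2\tau_0$, and $\mathsf b\le0$ when $\tau\ge\tau_0$.*

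Appendix C proves this proposition and sums it along the iterates to obtain Theorem 1.

## 7 Sharpness and Other Parameterizations

### 7.1 Optimality of the Rates

A point with $\mu(W)=0$ gives a constant run of (2), using exact updates and freezing the other parameters.

**Theorem 2.** *There is a task with $d=T=1$ satisfying Assumptions 1–2 with the following property. For each surrogate below and every $\delta>0$, there are finite layers $W^{(n)}$ with $\mu(W^{(n)})=0$ such that, as $n\to\infty$:*

| Surrogate | $F(W^{(n)})-F^\star$ | $\mathcal T_\delta(W^{(n)})$ |
|---|---|---|
| Gaussian | $\asymp n^{-2}$ | $O(\sqrt{\log n})$ |
| Sigmoid | $\asymp n^{-2}$ | $O(\log n)$ |
| ATan (Cauchy density) | $O(1/n)$ | $O(n^{-1}\log n)$ |

Both orders in (4) are therefore optimal among the procedures covered by Theorem 1, and Assumption 3 cannot be dropped. The proof is in Appendix D.

### 7.2 Unnormalized Hidden Layers

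Now let each neuron carry its own scale. Take $T=1$, $x\sim\mathcal N(0,I_d)$ and $u_i=w_i\cdot x+b_i-V_{\rm th}$, with $w_i\ne0$. Let $\rho_{ij}$ be the cosine between $w_i$ and $w_j$. With $[s]_-=\max(-s,0)$ and $0/0=0$, we measure how strongly neurons oppose one another by
$$\chi=\max_{i:\,a_i\ne0}\ \frac1{\|a_i\|}\sum_{j\ne i}\frac{[\rho_{ij}\,a_i\cdot a_j]_-}{\sqrt{2\pi(1-\rho_{ij}^2)}} .$$
It vanishes for nonnegative weights and readouts, for tied autoencoders, and when either the weights or the readouts are orthogonal.

**Theorem 3.** *Use the Gaussian surrogate and square loss, and let $\bar y$ be $L$-Lipschitz with $L>0$. If the mean direct-training update of every $(w_i,b_i)$ vanishes, then*
$$2\,\mathcal T_{\sqrt2\delta}(W)\ \ge\ \sum_i\mathbb Ee^{-u_i^2/(2\delta^2)}\ \ge\ \frac{\|\mathbb E[f x^\top]\|_*}{L+\chi},\tag{6}$$
*where $\|\cdot\|_*$ is the nuclear norm. For $y=x$, $N=d$ and every $\delta$, the second inequality is an equality at a stationary point of all parameters. At that point,*
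$$\mathcal T_\delta/N=\tfrac2\pi\arcsin\tfrac2\pi\approx0.44 .$$

For example, suppose that $y$ is an orthogonal projection of $x$ of rank $k$, and that $\mathbb E\|f-y\|^2\le k/4$. The nuclear norm is then at least $\mathbb E[f\cdot y]\ge k/2$. When $\chi$ is bounded, each learned direction costs a constant amount of near-threshold mass.

### 7.3 Spiking Outputs at Any Depth

Let an arbitrary network, trained in any way, feed a layer of uncoupled LIF output neurons without feedback. Their weights, biases and thresholds form a vector $\theta$, trained by SG or LocalZO with step size $\eta$ and detached reset. The loss is $F=\frac12\mathbb E\sum_{i,t}(S_i[t]-y_i[t])^2$ with binary targets. Any data distribution is allowed, including a finite training set, and ATan is allowed.

**Theorem 4.** *Suppose that the output neurons satisfy $|u_i[t]|\le U$ throughout training, and that the stochastic directions for $\theta$ have second moment at most $\sigma^2$. Then*
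$$\bar{\mathcal T}_K\ \ge\ 2\,\mathbb EF(W_R)-\frac{g_\delta(0)}{g_\delta(U)}\Big(\frac{\|\theta_0\|^2}{\eta K}+\eta\sigma^2\Big).$$

Here $2F$ is the expected number of wrong output spikes. With $\eta=K^{-1/2}$, the long-run tail is at least $2\inf F$ for every $\delta$. Appendix E proves Theorems 3 and 4.

## 8 Conclusion

When the membrane scale is trainable, direct training determines its own threshold tail. In the setting of Theorem 1, higher accuracy forces a larger tail, at a rate set by the shape of the surrogate. Freezing the gain removes the effect.

The logarithmic law uses a shared gain, detached earlier spikes and a population square loss. We have not proved it for neuronwise gains or deep hidden layers, and Theorems 3 and 4 give weaker conclusions for other architectures. It is also open whether ATan avoids the law when every parameter is stationary.

## A Proof of Proposition 1

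Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_s$ for the density of $\mathcal N(0,s^2I_d)$. Define
$$\mathcal K_\tau=\mathbb E_A[-s^2\Delta\varphi_s],\qquad s=\tau\sqrt A .$$
This kernel is even and has integral zero. Convolution with it has Fourier multiplier $\tau^2|\xi|^2\Theta(\tau|\xi|)$. Let $Z\sim\mathcal N(0,I_d)$ be independent of $A$. Since $-s^2\Delta\varphi_s=(d-|x|^2/s^2)\varphi_s$, every measurable $\phi\ge0$ satisfies
$$\int|\mathcal K_\tau|\,\phi\le\mathbb E\big[(d+|Z|^2)\,\phi(\tau\sqrt AZ)\big].\tag{7}$$

Each $\ell_i$ has unit gradient, so $\varphi_s*h(\ell_i)=\Phi(\ell_i/s)$. Applying $-s^2\Delta$ gives $(\ell_i/s)\varphi(\ell_i/s)$. The mean of this over $A$ is $(\ell_i/\tau)g(\ell_i/\tau)=u_ig_\delta(u_i)$. Therefore
$$\mathsf v=\int p\;r\cdot(\mathcal K_\tau*f)=\int p\;r\cdot(\mathcal K_\tau*r)+\int p\;r\cdot(\mathcal K_\tau*\bar y).\tag{8}$$
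We have $\mathcal K_\tau*\bar y(x)=-\tau^2\,\mathbb E[A\,\Delta\bar y(x+\tau\sqrt AZ)]$. By Assumption 1, the last integral in (8) is at most $C\tau^2\varepsilon$ in absolute value.

For the other integral, choose $\tau_0\le1/2$ such that
$$\mathbb E\big[(d+|Z|^2)\cosh(\kappa\tau_0\sqrt A|Z|)\big]<\infty .$$
This is possible by Assumption 3 and $2\sqrt A|Z|\le A+|Z|^2$. Put $\psi=\sqrt p$, so that $\log\psi$ is $\kappa/2$-Lipschitz. For $\tau\le2\tau_0$, symmetrizing in $x,x'$ gives
$$\int p\;r\cdot(\mathcal K_\tau*r)=\iint\mathcal K_\tau(x-x')\cosh\!\Big(\log\frac{\psi(x)}{\psi(x')}\Big)\,\tilde r(x)\cdot\tilde r(x')\,dx\,dx' .$$
The double integral converges absolutely by (7) and Young's inequality.

Replacing the hyperbolic cosine by $1$ yields $\tau^2\int|\xi|^2\Theta(\tau|\xi|)\|\widehat{\tilde r}\|^2$. By Young's inequality, the replacement costs at most
$$\varepsilon^2\int|\mathcal K_\tau(x)|\big(\cosh(\kappa|x|/2)-1\big)dx\le C\tau^2\varepsilon^2 .$$
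The last step uses (7) and $\cosh(\alpha z)-1\le\alpha^2\cosh z$ with $\alpha=\tau/(2\tau_0)\le1$. ∎

## B Proof of Proposition 2

### B.1 A Test Function Vanishing on All Thresholds

**Lemma 1.** *There are $c_d,B_d>0$ such that, for any $n\ge2$ hyperplanes in $\mathbb R^d$, some $X\in C_c^\infty((-1,1)^d)$ vanishes on all of them and satisfies*
$$0\le X\le4^d,\qquad\int X\ge c_d,\qquad\int_{|\xi|>B_dn}|\xi|^2|\hat X|^2\le1 .$$

*Proof.* Let $I=[-1,1]^d$, and let $\nu$ be the product arcsine probability measure on $I$. Let $\mathcal P_m$ be the space of polynomials of degree less than $m$ in each variable. Tensor Chebyshev polynomials give an orthonormal basis of $\mathcal P_m\subset L^2(\nu)$ bounded by $2^{d/2}$. By Bessel's inequality, any orthonormal family $(P_j)$ in $\mathcal P_m$ has $\sum_jP_j^2\le(2m)^d$ on $I$.

Let $\Pi$ be the product of $n$ affine forms defining the hyperplanes. The subspace $\Pi\mathcal P_n\subset\mathcal P_{2n}$ has dimension $n^d$. Take an orthonormal basis $(P_j)$ of it and set
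$$P=n^{-d}\sum_jP_j^2 .$$
Then $P$ vanishes on the hyperplanes, $0\le P\le4^d$ on $I$, and $\int P\,d\nu=1$. Choose $s_d<1$ with $\nu(I\setminus s_dI)\le4^{-d}/2$. Then $\int_{s_dI}P\,d\nu\ge1/2$. The density of $\nu$ is bounded on $s_dI$, so $\int_{s_dI}P\,dx\ge c_d$.

Next, convolve the indicator of $\{|z|\le(1+s_d)/2\}$ with $n$ copies of a fixed smooth probability bump, rescaled to have support in $\{|z|\le(1-s_d)/(4n)\}$. The result $\zeta\in C_c^\infty(-1,1)$ takes values in $[0,1]$ and equals $1$ on $[-s_d,s_d]$. Placing derivatives on distinct factors gives $|\zeta^{(j)}|\le(C_dn)^j$ for $j\le n$. The function $X=P\prod_l\zeta(x_l)$ has all the required properties except possibly the last.

Bernstein's ellipse inequality states that a polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded by $\varrho^D$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho$. For $\varrho=5$, this ellipse contains the disc $|z|\le2$. Since $P$ has degree less than $4n$ in each variable, Cauchy's estimate gives $|\partial_l^jP|\le j!\,4^d5^{4n}$ on $I$. By Leibniz's rule,
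$$|\partial_l^nX|\le4^d5^{4n}(C_dn+n)^n .$$
Using $|\xi|^{2n}\le d^n\sum_l\xi_l^{2n}$ and Plancherel's theorem, we get $\||\xi|^n\hat X\|_2\le(M_dn)^n$ for some $M_d\ge1$. With $B_d=2M_d^2$,
$$\big\||\xi|\hat X\big\|_{L^2(|\xi|>B_dn)}\le M_d\,n\,(2M_d)^{-(n-1)}\le1 .\qquad∎$$

### B.2 Testing the Residual

Apply Lemma 1 to the hyperplanes meeting $Q$, after mapping $Q$ onto $I$. Add arbitrary hyperplanes if there are fewer than two. Mapping back gives $X\ge0$, supported in $Q$, with
$$\int X\ge c,\qquad\|X\|_2\le C,\qquad\big\||\xi|\hat X\big\|_{L^2(|\xi|>Bn)}\le C .$$
The function $\psi X$ is $C^1$, has compact support, and vanishes on every threshold hyperplane. The divergence theorem on each half-space gives $\int f\,\partial_e(\psi X)=0$. By Assumption 2,
$$\int(v\cdot r)\,\partial_e(\psi X)=\int\psi X\,\partial_e(v\cdot\bar y)\ge c .$$
The left side equals
$$\int(v\cdot\tilde r)\,\partial_eX+\int(v\cdot\tilde r)\,X\,\partial_e\log\psi .$$
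The second integral is at most $C\varepsilon$. In the first, apply Plancherel's theorem and split at $|\xi|=Bn$. Cauchy–Schwarz on each part gives
$$c\le C\Big(\int_{|\xi|\le Bn}|\xi|^2\|\widehat{\tilde r}\|^2\Big)^{1/2}+C\varepsilon .$$
Squaring proves the proposition. ∎

## C Proof of the Main Theorem

### C.1 Proof of Proposition 3

Suppose that $\{\ell_i=0\}$ meets $Q$ at $x_0$. On the ball of radius $2$ around $x_0$, we have $p\ge\lambda e^{-2\kappa}$. The slab $\{|\ell_i|\le\min(\tau,1)\}$ meets this ball in volume at least $c\min(\tau,1)$, and $\Psi(|\ell_i|/\tau)\ge\Psi(1)$ there. Summing over these neurons gives
$$n\min(\tau,1)\le C(1+\mathsf t).\tag{9}$$
This also holds when $\gamma=0$, since then $n=2$.

If $\tau\le2\tau_0$, Propositions 1 and 2 and the monotonicity of $\Theta$ give
$$\mathsf v/\tau^2\ge\Theta(Bn\tau)(c-\varepsilon^2)-C(\varepsilon+\varepsilon^2).$$
The first claim follows from (9) and $\Theta\le\mathbb EA$.

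If $\tau\ge\tau_0$, then (9) gives $n\le C(1+\mathsf t)$. Proposition 2 implies $(1+B^2n^2)\varepsilon^2\ge c$. Hence
$$\varepsilon\ge c/(1+\mathsf t)\ge c\,\Theta(1+\mathsf t),$$
which gives the second claim. Decreasing $c$ and increasing $C$ only lowers $\mathsf b$, so the same constants can be used in both claims. ∎

### C.2 Proof of Theorem 1

Fix a smooth function $\omega$ with values in $[0,1]$, equal to $1$ on $(0,\tau_0]$ and to $0$ on $[2\tau_0,\infty]$. Proposition 3 gives $\mathsf b\le\omega(\tau)\mathsf v/\tau^2$ for every $\tau$. Define
$$\mathcal L(\gamma)=\delta^{-2}\int_0^{|\gamma|}\omega(\delta/s)\,s^3\,ds .$$
Direct differentiation shows that
$$0\le\mathcal L(\gamma)\le\frac{\gamma^4}{4\delta^2},\qquad\mathcal L'(\gamma)=\frac{\omega(\tau)\gamma}{\tau^2},\qquad|\mathcal L''(\gamma)|\le\frac{C\gamma^2}{\delta^2}.$$
By Taylor's theorem and $\eta\le1$,
$$\mathcal L(\gamma_{k+1})\le\mathcal L(\gamma_k)-\eta\mathcal L'(\gamma_k)\hat g_k+C\delta^{-2}\eta^2(\gamma_k^2\hat g_k^2+\hat g_k^4).$$
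Assumption 4 makes all terms integrable. Take expectations, sum over $k<K$, and use (2) and (5):
$$\mathbb E\,\mathsf b\le\mathbb E\big[\mathcal L'(\gamma_R)\mu(W_R)\big]\le\frac{\gamma_0^4}{4\delta^2\eta K}+\frac{C\eta\sigma^2}{\delta^2}.\tag{10}$$
On the left, the expectation is over $W_R$, a uniform time and the history.

Put $\mathcal R=\mathbb EF(W_R)-F^\star$. By (5) and Markov's inequality, $\mathsf t\le2\bar{\mathcal T}_K/T$ with probability at least $1/2$. Also $\mathbb E\varepsilon\le\sqrt{2\mathcal R}$. Thus
$$\mathbb E\,\mathsf b\ge\frac c2\,\Theta\big(2C(1+\bar{\mathcal T}_K/T)\big)-C\big(\sqrt{2\mathcal R}+2\mathcal R\big).$$
For $\mathcal R\le1$, combining this with (10) proves (3). For $\mathcal R>1$, (3) holds once $c\,\Theta(0)\le1$. ∎

## D Proof of Theorem 2

**The task.** Let $x$ be the sum of a uniform variable on $[0,2\pi]$ and an independent standard Laplace variable, and let $y=\sin x$. Then $|p'|\le p$, Assumptions 1–2 hold, and $x\bmod2\pi$ is uniform.

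In one dimension, for all three surrogates,
$$\gamma\mu=\mathbb E[(f-y)(\mathcal K_\tau*f)],\qquad\mathcal K_\tau=(xg_\tau(x))'\in L^1 .$$
Call this expression $\mathsf v_f(\tau)$. It is defined for every bounded $f$ and is continuous in $\tau>0$. The multiplier of $\mathcal K_\tau$ is $m(\tau|\xi|)$, where $m(s)=s^2\Theta(s)$ for the Gaussian and Sigmoid surrogates. For ATan, rescale $\delta$ so that $g$ is standard Cauchy. Then $m(s)=se^{-s}$.

**A periodic staircase.** For $n\ge3$, let $q_n(x)$ be the sine of the point of $(2\pi/n)\mathbb Z$ nearest to $x$. Integration over one cell gives
$$q_n(x)=\sum_{l\in\mathbb Z}c_l\sin((1+ln)x),\qquad c_l=\frac{(-1)^lc_0}{1+ln},\qquad c_0=\frac{\sin(\pi/n)}{\pi/n},\qquad\sum_lc_l^2=1 .$$
The frequencies $k_l=|1+ln|$ are distinct. For $f=\alpha q_n$, orthogonality therefore gives
$$F-F^\star=\tfrac14\big[(\alpha-c_0)^2+1-c_0^2\big],\qquad 2\mathsf v_f(\tau)=\alpha^2\sum_lc_l^2m(\tau k_l)-\alpha c_0m(\tau).\tag{11}$$
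The truncation $f_J=f\,\mathbf 1_{[-2\pi J,2\pi J]}$ is realized almost everywhere by $2Jn$ neurons with thresholds spaced $2\pi/n$ apart. By dominated convergence, its risk and its force at each fixed $\tau$ tend to (11) as $J\to\infty$.

**Gaussian and Sigmoid.** Take $\alpha=c_0$. The risk is of order $n^{-2}$, and
$$2\mathsf v_f(\tau)=c_0^2\sum_{l\ne0}c_l^2\,[m(\tau k_l)-m(\tau)].$$
At $\tau=1/n$, the terms $m(\tau k_{\pm1})$ contribute order $n^{-2}$, while all subtracted terms total $O(n^{-4})$. The force is thus positive for large $n$.

Let $s_n=C\sqrt{\log n}$ for the Gaussian surrogate and $s_n=C\log n$ for the Sigmoid, with $C$ so large that $\sup_{s\ge s_n}m(s)\le n^{-3}$. At $\tau=s_n/(n-1)$ we have $m(\tau)\asymp s_n^2/n^2$, so every summand is negative.

For large $J$, truncation preserves both signs and the order of the risk. The force of $f_J$ then vanishes at an intermediate $\tau$, and we set $\gamma=\delta/\tau$. The tail is at most that of the full threshold grid, which is
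$$\frac n{2\pi}\int_{\mathbb R}\Psi(|s|/\tau)\,ds=\frac{n\tau\,\mathbb E|\tilde z|}\pi=O(s_n).$$

**ATan.** Take $\alpha c_0=1-n^{-1/2}$ and $J=n$, and consider $e^{-n}\le\tau\le n^{-3}$. By (11),
$$\frac{2\mathsf v_f(\tau)}\tau=(1-n^{-1/2})^2\sum_{l\ne0}\frac{e^{-\tau k_l}}{k_l}-n^{-1/2}(1-n^{-1/2})e^{-\tau}.$$
The sum is of order $n^{-1}\log(1/(n\tau))$. The right side is therefore at least a positive constant at $\tau=e^{-n}$, and at most $-n^{-1/2}/2$ at $\tau=n^{-3}$.

Truncation changes the force by $O(\tau/n)$. Indeed, $\int_{|s|>\pi n}|\mathcal K_\tau|=O(\tau/n)$, the norm $\|\mathcal K_\tau\|_1$ does not depend on $\tau$, and $\mathbb P(|x|>\pi n)=O(e^{-\pi n})$. Both signs persist, so the force of $f_J$ vanishes somewhere in this range.

The risk is $O(1/n)$. Since $\Psi(s)\le\min(1,1/s)$ and $p$ is bounded, each of the $2n^2$ neurons contributes $O(\tau\log(1/\tau))$ to the tail. The total is $O(n^{-1}\log n)$. ∎

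## E Proofs for Other Parameterizations

### E.1 Proof of Theorem 3

For $s\ge0$, a Gaussian shift and Cauchy–Schwarz give
$$\tfrac12=\mathbb E\big[\mathbf 1\{Z_0\ge s\}e^{sZ_0-s^2/2}\big]\le(\Psi(s)/2)^{1/2}e^{s^2/2}.$$
Hence $2\Psi(s)\ge e^{-s^2}$, which proves the first inequality in (6).

For the second, we may assume $\chi<\infty$. Write $\hat w_j=w_j/\|w_j\|$ and $u_j=\|w_j\|(\hat w_j\cdot x-z_j)$. Fix $i$ with $a_i\ne0$, and set
$$z=\hat w_i\cdot x,\qquad E(z)=e^{-u_i^2/(2\delta^2)},\qquad Y(z)=\mathbb E[a_i\cdot(f-y)\mid z].$$
Stationarity in $b_i$ and along $w_i$ says that $\int YE\varphi\,\ell\,dz=0$ for every affine $\ell(z)$. The derivative of $E\varphi$ is an affine multiple of $E\varphi$. Integration by parts therefore gives
$$\int E\varphi\,dY=0 .\tag{12}$$

We now bound $dY$ from below. Neuron $i$ contributes a jump $\|a_i\|^2$ at $z_i$. Neuron $j\ne i$ contributes
$$(a_i\cdot a_j)\,\Phi\Big(\frac{\rho_{ij}z-z_j}{\sqrt{1-\rho_{ij}^2}}\Big),$$
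read as a step function if $|\rho_{ij}|=1$. This is nondecreasing when $\rho_{ij}a_i\cdot a_j\ge0$. Otherwise its slope is at least $-[\rho_{ij}a_i\cdot a_j]_-/\sqrt{2\pi(1-\rho_{ij}^2)}$. The contribution of the target is $L\|a_i\|$-Lipschitz. Since $E(z_i)=1$, (12) implies
$$\|a_i\|\varphi(z_i)\le(L+\chi)\,\mathbb Ee^{-u_i^2/(2\delta^2)} .$$
Finally, $\mathbb E[fx^\top]=\sum_i\varphi(z_i)a_i\hat w_i^\top$ has nuclear norm at most $\sum_i\|a_i\|\varphi(z_i)$. Summing over $i$ proves (6).

For equality, take $y=x$, $u_i=sx_i$ with $s>0$, and $f_i=\sqrt{2/\pi}\,(2S_i-1)$. Then $L=1$, $\chi=0$ and $\mathbb E[fx^\top]=(2/\pi)I_d$. The readout is the conditional mean of $y$ given the spikes, so it is stationary. Symmetry and independence make all bias updates and off-diagonal weight updates vanish. By the integration by parts above, the remaining derivative is a positive multiple of
$$2/\pi-(1+s^2/\delta^2)^{-1/2}.$$
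It vanishes at $s=\delta\sqrt{\pi^2/4-1}$. There $\mathbb Ee^{-u_i^2/(2\delta^2)}=2/\pi$, which gives equality. Each neuron has tail
$$\mathbb P(\delta|Z_0|\ge s|x_i|)=\tfrac2\pi\arctan(\delta/s)=\tfrac2\pi\arcsin\tfrac2\pi .\qquad∎$$

### E.2 Proof of Theorem 4

With earlier spikes held fixed, each output distance $u$ is linear in $\theta$, so $\langle\theta,\nabla_\theta u\rangle=u$. For binary $y$, we have $(h(u)-y)u=\mathbf 1\{S\ne y\}|u|$. The mean direction $\mu_\theta$ therefore satisfies
$$\langle\theta,\mu_\theta\rangle=\mathcal V(W):=\mathbb E\sum_{i,t}\mathbf 1\{S_i[t]\ne y_i[t]\}\,|u_i[t]|\,g_\delta(u_i[t]).$$
Expanding $\|\theta_{k+1}\|^2$, taking expectations and summing over $k$ gives
$$2\,\mathbb E\mathcal V(W_R)\le\frac{\|\theta_0\|^2}{\eta K}+\eta\sigma^2 .$$
The surrogate is positive and decreasing in $|u|$. For $|u|\le U$,
$$1-\Psi(|u|/\delta)\le2g_\delta(0)|u|\le\frac{2g_\delta(0)}{g_\delta(U)}\,|u|\,g_\delta(u).$$
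Summing over the wrong spikes yields
$$2F(W)\le\mathcal T_\delta(W)+\frac{2g_\delta(0)}{g_\delta(U)}\,\mathcal V(W).$$
Taking the expectation at $W_R$ completes the proof. ∎
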